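\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\newcommand{\nn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Diffusive scaling of energy transport in qubit chains with a weak random matrix tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We take an arbitrary open chain of $L$ qubits with bounded nearest-neighbor bonds and add a static GUE term on every interval, with strength $gk^{-\ln\ln(k+2)}$ on intervals of $k$ sites. For every fixed $0<g\le1$ we prove that energy transport at infinite temperature has dynamical exponent $z=2$. Precisely, after averaging over the disorder and over a time window of any length $t\ge1$, the mean-square change of every energy profile agrees with the lattice diffusion equation up to a factor $L^{o(1)}$. The averaged autocorrelator of a traceless two-site observable is at most $L^{o(1)}(t^{-1/2}+L^{-1})$, and the site-averaged energy autocorrelator attains this order. The local dimension stays equal to two, no weak-coupling limit is taken, and the bonds may be Haar-Ising, integrable or strongly disordered. We do not prove that a diffusion constant exists, and we do not treat $g=0$.
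\end{abstract}

\maketitle

\section{Introduction}

An isolated spin chain that conserves nothing but energy is expected to carry that energy diffusively. Deriving this from the microscopic dynamics is a long-standing problem \cite{BLR}. A proof has to exclude both ballistic motion and localization. It must do so at arbitrarily long times, with no noise to rely on.

Random matrix theory offers a way in. Pollock \emph{et al.} \cite{P1} introduced the Haar-Ising chain, whose bonds are random matrices that square to one. They solved few-body versions at infinite local dimension $q$. For the extended $q=2$ chain they compared numerics with the lattice diffusion equation, and left the question of diffusion open. A sequel \cite{P2} maps the $q=\infty$ chain to hopping on a Coxeter group. Chalker and Hahn \cite{CH} derived a diffusive master equation for a related chain in the limit of large $q$ and weak coupling, and diffusion has also been derived in large-$N$ SYK chains \cite{GQS}.

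At finite local dimension the rigorous results are of other kinds. There are lower bounds on diffusion constants in integrable chains \cite{Prosen} and upper bounds for dissipative chains \cite{HH}. For strongly disordered chains, normal conduction has been excluded \cite{DGHP}, and localization has been proved under further assumptions \cite{MBL}. Generic perturbations delocalize translation-invariant systems \cite{HuangHarrow}, but that result gives no transport exponent. We know of no earlier two-sided proof of $z=2$ for energy transport in an isolated chain with finite-dimensional sites.

Our starting point is that a random matrix on a long interval is large even when $q=2$. A weak tail of such terms can therefore replace the large-$q$ limit. That large ergodic regions should thermalize their surroundings is familiar from the avalanche picture \cite{DH}.

\subsection{Qubit chain with a random matrix tail}

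Let $\tr$ denote the normalized trace and $\langle\cdot\rangle=\E\tr(\cdot)$. On the sites $1,\dots,L$ we study
\begin{equation}\label{eq:H}
H=\sum_jh_j+\sum_Ig_{|I|}G_I,\qquad g_k=g\,k^{-\ln\ln(k+2)},\qquad 0<g\le1 .
\end{equation}
The $h_j$ are arbitrary traceless Hermitian operators on sites $j,j+1$ with $\|h_j\|\le1$. The second sum runs over all intervals, and
\begin{equation}
G_I=2^{-|I|}\sum_{P\ne1}\xi_{I,P}\,P
\end{equation}
is a traceless GUE matrix on $I$. Here $P$ runs over Pauli strings on $I$ and the $\xi_{I,P}$ are independent standard Gaussians. The norm of $G_I$ is of order one, so the interaction decays faster than every power of its range. Our bounds are uniform in the $h_j$. They therefore also hold for independent random bonds, such as the $q=2$ Haar-Ising bonds of Ref.~\cite{P1}.

We write $V_I$ for the term on $I$, which is $g_{|I|}G_I$, plus $h_j$ if $I=\{j,j+1\}$. The energy density is $e_x=\sum_{\min I=x}V_I$.

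\subsection{Energy dynamics}

Let $a(t)=e^{iHt}ae^{-iHt}$ and $C_{xy}(t)=\langle e_x(t)e_y\rangle$. A bar denotes the time average $\overline f(t)=t^{-1}\int_0^\infty e^{-s/t}f(s)\,ds$. For a real profile $\phi$ put $E_\phi=\sum_x\phi_xe_x$. Half the averaged mean-square change of $E_\phi$ is
\begin{equation}
\cV_t(\phi)=\sum_{x,y}\phi_x\phi_y\big[C_{xy}(0)-\overline C_{xy}(t)\big].
\end{equation}
Let $(\nabla\phi)_x=\phi_{x+1}-\phi_x$ and $\Delta=\nabla^T\nabla$. The lattice diffusion equation with open ends has propagator $e^{-t\Delta}$, for which the same quantity is
\begin{equation}
\cD_t(\phi)=\phi\cdot\frac{t\Delta}{1+t\Delta}\,\phi .
\end{equation}

\begin{theorem}\label{thm:1}
For every $0<g\le1$ and $\varepsilon>0$ there is $L_0(g,\varepsilon)$ such that the model \eqref{eq:H} with $L\ge L_0$ satisfies, for all $t\ge1$ and all $\phi$,
\begin{equation}
L^{-\varepsilon}\,\cD_t(\phi)\le\cV_t(\phi)\le L^{\varepsilon}\,\cD_t(\phi).
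\end{equation}
\end{theorem}

\begin{theorem}\label{thm:2}
In the same setting, let $a$ be one of the $e_x$, or a nonrandom traceless Hermitian operator on two adjacent sites with $\|a\|\le1$. Put $C_a(t)=\langle a(t)a\rangle$. For all $t\ge1$,
\begin{equation}
\overline C_a(t)\le L^{\varepsilon}\big(t^{-1/2}+L^{-1}\big),\qquad
\frac1L\sum_x\overline C_{xx}(t)\ge L^{-\varepsilon}\big(t^{-1/2}+L^{-1}\big).
\end{equation}
\end{theorem}

For $\phi_x=x$ and $1\le t\le L^2$, $\cD_t(\phi)$ is of order $tL$. Theorem~\ref{thm:1} then says that the regularized Green--Kubo integral of the total energy current $J$ obeys
\begin{equation}
\frac1L\int_0^\infty e^{-s/t}\langle J(s)J\rangle\,ds=L^{o(1)}\qquad(1\le t\le L^2).
\end{equation}
For local quantities the size of the chain can be removed from the bounds.

\begin{corollary}\label{cor}
For $t\ge t_1(g,\varepsilon)$ and every $L\ge t^2$, the energy transferred across the middle of the chain satisfies
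$t^{1/2-\varepsilon}\le\cV_t(1_{x>L/2})\le t^{1/2+\varepsilon}$. Moreover $\overline C_a(t)\le t^{-1/2+\varepsilon}$ for $a$ as in Theorem~\ref{thm:2}.
\end{corollary}

\subsection{Summary and organization of results}

Section~\ref{sec:scales} fixes a sequence of length scales. Section~\ref{sec:rev} shows that the partial trace of $e^{iHt}$ over a long interval decays quickly and has no revival for polynomially long times. This is a partial spectral form factor in the sense of Ref.~\cite{Joshi}. The proof uses a positive commutator \cite{Kato} with a finite-dimensional version of Voiculescu's dual operators \cite{Voi}.

In Sec.~\ref{sec:block}, Gaussian integration by parts in one GUE term produces observables whose time integrals at distant places are nearly orthogonal. Section~\ref{sec:iter} expands, scale by scale, any observable with vanishing thermal averages in these. This plays the role of the fluctuation-dissipation decomposition in Varadhan's treatment of stochastic lattice models \cite{Var}. Applied to the current, it gives the upper bound on transport. The lower bound comes from applying it to differences of local thermometers, which are built in Sec.~\ref{sec:therm}. Section~\ref{sec:transport} completes the proofs, and the appendices contain supporting estimates.

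\section{Scales and locality}\label{sec:scales}

At fixed disorder, $\|a\|$ is the operator norm and $\|a\|_\alpha=(\tr|a|^\alpha)^{1/\alpha}$. Random operators form a Hilbert space with $\langle a,b\rangle=\langle a^\dagger b\rangle$ and norm $\nn a$. On it $\cL=i[H,\cdot\,]$ is skew-adjoint, and we put $R^\pm=(\lambda\mp\cL)^{-1}$. The Euclidean norm of a vector $f$ is $|f|$. The normalized partial trace over an interval $K$ is $\tr_Ka=\avg_PPaP$, the average being over all Pauli strings on $K$.

We write $H_K=\sum_{I\subsetneq K}V_I$, so $H_K$ does \emph{not} contain $G_K$, and $\sigma_K^2=\tr H_K^2$. To \emph{cut out} $K$ means to delete the terms that meet $K$ and are not in $H_K$.

Fix $\varepsilon<1/100$. It suffices to prove the theorems with $3\varepsilon$ in place of $\varepsilon$. Constants $c,C$ do not depend on $L$ or the $h_j$, and $L$ is large. We write $X\prec Y$ for $X\le L^{o(1)}Y$. A quantity is \emph{negligible} if it is smaller than every power of $1/L$. Set
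\begin{gather}
B=\ln L,\qquad p=\ln B,\qquad \ell=L^{\varepsilon/p},\qquad \delta=10^{-6},\qquad\Lambda=\ell^{\delta/p},\\
\ell_n=\lceil\ell\Lambda^n\rceil,\qquad\eta_n=\ell^{-\delta n},\qquad u_n=\ell_n^{-1/2}B^{-3}.
\end{gather}
For fixed $C$ we have $B^{Cp}\le\Lambda=\ell^{o(1)}$ and $\ell^C=L^{o(1)}$. Let $n_*$ be the first $n$ with $\eta_n\le L^{-20}$. Then $n_*\le21p/(\delta\varepsilon)$ and $\ell_{n_*+2}\le\ell_*:=\ell^{21/\varepsilon}$. For $\ell^c\le k\le\ell^C$ we have $g_k=L^{o(1)}k^{-p}$. In particular
\begin{equation}\label{eq:g}
g_k=L^{-\varepsilon+o(1)}\eta_n\qquad\text{if}\quad \Lambda^{-C}\le k/\ell_n\le\Lambda^C .
\end{equation}

Call $K$ \emph{good} if $\|G_I\|\le B$ for all $I\subsetneq K$, and $\sigma_S^2\ge c_0|S|$ for all intervals $S\subseteq K$ with $|S|\ge B^2$. This depends only on the terms of $H_K$. The \emph{good event} is that the whole chain is good and its own GUE term also has norm at most $B$. On it, cutting out an interval changes the Hamiltonian by at most $CB$ in norm. Also, for $\ell^c\le d\le\ell^C$, the terms longer than $d$ that meet a given interval of length at most $\ell^C$ have total norm $\prec g_d$.

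\begin{lemma}\label{lem:basic}
For a suitable $c_0(g)>0$ the good event fails with negligible probability. Let $S$ be a good interval with $\ell^c\le k=|S|\le\ell^C$.

(a) Any sum $H'$ of terms of $H_S$ with coefficients in $[0,1]$ has $\|H'\|_\alpha\le CB\sqrt{\alpha k}$ for $\alpha\ge2$. Hence its spectral distribution has tails at most $2e^{-cy^2/(B^2k)}$, and $\|e^{\beta H'}\|_4\le C$ for $|\beta|\le k^{-1/2}B^{-2}$.

(b) If $|\beta|\le k^{-1/2}B^{-2}$, or if $\beta$ is imaginary and $|\beta|\le2k^{-0.49}$, then
$|\tr e^{\beta H_S}-e^{\beta^2\sigma_S^2/2}|\le k^{-1/12}$.

(c) On the good event, let $H'$ be $H$ or $H_{S'}$ with $S'\supseteq S$. Let $a$ be supported at distance at least $B^3d$ from the complement of $S$, with $d\ge\ell^c$. For $|t|\le1$ and $\alpha\in\{2,\infty\}$, the evolutions of $a$ under $H'$ and $H_S$ differ in $\|\cdot\|_\alpha$ by at most $L^{o(1)}g_d\|a\|_\alpha+e^{-B^2}\|a\|$. The same holds if some terms are deleted from both Hamiltonians.
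\end{lemma}

The proof is in Appendix~\ref{app:basic}. We also use the following consequence of (a), Dyson's formula and H\"older's inequality. For $|\beta|\le k^{-1/2}B^{-2}$, the mixed derivative of $e^{\beta H'}$ in directions $W_1,\dots,W_\nu$ has $\|\cdot\|_2$ norm at most $C\prod_i|\beta|\|W_i\|$.

\section{Absence of revivals}\label{sec:rev}

A \emph{circuit of duration $\tau$} is a finite product of unitaries $\exp(i\sum_It_IV_I)$ with nonrandom real $t_I$, such that for each $I$ the sum of the $|t_I|$ over the factors is at most $\tau$.

\begin{lemma}\label{lem:rev}
For every $A>0$ and $0<\kappa\le1/2$ there is $0<\kappa'<\kappa$ with the following property. Let $K\supseteq S$ be intervals with $|S|\ge\ell$, and let $H'$ be $H$ or $H_{K'}$ with $K'\supseteq K$. Let $Y$ be a circuit of duration at most $\ell^{-\kappa}$. Let $X$ be a product of circuits of total duration at most $\ell^{-\kappa}$ and of random contractions that do not depend on the $G_I$ with $I\subseteq S$. Then
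\begin{equation}
\nn{\tr_K(Xe^{iH't}Y)}\le L^{-A}\qquad\text{for}\quad\ell^{-\kappa'}\le|t|\le L^3 .
\end{equation}
\end{lemma}

The proof fills this section. We write $H$ for $H'$. We take $t>0$, since $-H$ is a model of the same kind.

\subsection{Reduction to a prepared state}

Put $m=\lceil B^3\rceil$, $N=2^m$ and $\gamma=g_m=\ell^{-o(1)}$. Let $\tau=\ell^{-\kappa''}$ with fixed $0<\kappa''\le1/8$. Choose $\nu=\lceil\tau^{-3}\rceil$ disjoint intervals $S_j\subset S$ of length $\lceil\ell^{1/2}\rceil$. In the middle of each choose an interval $I_j$ of length $m$, and write $G_j=G_{I_j}$. Define
\begin{equation}
\Psi_\tau=e^{iW\tau}\prod_jv_j,\qquad v_j=e^{-iW_j\tau}e^{iH_{S_j}\tau},\qquad W=H-\gamma\sum_jG_j,\qquad W_j=H_{S_j}-\gamma G_j .
\end{equation}
This is a circuit of duration $3\tau$. The generator of $e^{-iW\tau}e^{iH\tau}$ is $\gamma\sum_je^{-iW\tau}G_je^{iW\tau}$. That of $\prod_jv_j$ is the same with $W_j$ in place of $W$. Lemma~\ref{lem:basic}(c) with $d=\ell^{1/3}$ therefore gives $\|e^{iH\tau}-\Psi_\tau\|\le L^{-\varepsilon/4}$ on the good event.

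We will prove the following claim: if $X$ and $Y$ are as in the lemma but have duration at most $C\tau^4$, then
\begin{equation}\label{eq:Z}
Z=\tr_K(Xe^{iHs}\Psi_\tau Y)
\end{equation}
has negligible norm for $0\le s\le L^3$.

The claim implies the lemma. Put $\tau_i=\ell^{-\kappa4^{-i}}$, $Y_0=Y$ and $Y_i=(e^{iH\tau_i}-\Psi_{\tau_i})Y_{i-1}$. Then
\[
e^{iHs}Y_{i-1}=e^{iH(s-\tau_i)}\big(\Psi_{\tau_i}Y_{i-1}+Y_i\big).
\]
Since $Y_{i-1}$ is a signed sum of $2^{i-1}$ circuits of duration at most $C\tau_i^4$, the claim covers the first term. After $i_0=\lceil4(A+1)/\varepsilon\rceil$ rounds, $\|Y_{i_0}\|\le L^{-A-1}$ on the good event. We can take $\kappa'=\kappa4^{-i_0}/2$.

Next we remove the dependence of $X$ and $Y$ on most of the $G_j$. For $J'\subseteq\{1,\dots,\nu\}$, let $Z(J')$ be \eqref{eq:Z} with the $G_j$, $j\notin J'$, switched off inside $X$ and $Y$. Then $Z$ is the sum over $J''$ of the mixed differences $\sum_{J'\subseteq J''}(-1)^{|J''\setminus J'|}Z(J')$. On the good event such a difference has norm at most $(C\tau^4B)^{|J''|}$. As $\nu\tau^4B\le\ell^{-c}$, the sets with $|J''|>p^2$ contribute a negligible amount. The rest is a signed sum of at most $\ell^{p^2}=e^{\varepsilon pB}$ operators $Z(J')$ with $|J'|\le p^2$.

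It thus suffices to show $\nn Z\le e^{-B^2}$ when $X$ and $Y$ do not depend on $G_j$ for $j$ in a set $J$ with $|J|\ge\nu/2$. We assume this from now on.

\subsection{A monotone momentum}

Fix $j$, and let $\xi_P$ and $\partial_P$ be the coefficients of $G_j$ and the derivatives in them. The adjoint of $\partial_P$ is $\partial_P^*=\xi_P-\partial_P$. The momenta $\pi_P=i(\partial_P^*-\partial_P)$ commute with each other and satisfy $[\xi_P,\pi_P]=2i$. The Fourier--Wiener transform turns them into multiplication by independent standard Gaussians. Put $\hat\pi=N^{-1}\sum_{P\ne1}\pi_PP$.

Let $D_j$ act on random operators as \emph{right} multiplication by $\hat\pi$. Equivalently,
\begin{equation}
D_j=i(\mathcal A_j^*-\mathcal A_j),\qquad\mathcal A_j\Phi=N^{-1}\sum_{P\neq1}(\partial_P\Phi)P .
\end{equation}
Let $\tilde D_j$ be right multiplication by $\min(1,3/\|\hat\pi\|)\,\hat\pi$. The $\tilde D_j$ commute with each other and have norm at most $3$. Both $D_j$ and $\tilde D_j$ commute with left multiplication by any operator that does not depend on $G_j$. In Appendix~\ref{app:gauss} we show that
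\begin{equation}\label{eq:cutoff}
\nn{(D_j-\tilde D_j)\Phi}^2\le CL^7/N\qquad\text{if}\quad\nn\Phi\le1,\quad\sum_P\nn{\partial_P\Phi}^2\le L^7 .
\end{equation}

Let $H$ act by left multiplication. If $\Theta$ is right multiplication by a Lipschitz matrix function $\vartheta(\pi)$, then
\[
i[\Theta,H]\Phi=\frac{2\gamma}N\sum_{P\ne1}P\,\Phi\,\frac{\partial\vartheta}{\partial\pi_P}.
\]
For $\vartheta=\hat\pi$ this gives the exact relation
\begin{equation}\label{eq:comm}
i[D_j,H]=2\gamma\,(\tr_{I_j}-N^{-2}),
\end{equation}
in which $\tr_{I_j}$ is an orthogonal projection.

For $\tilde D_j$ the right side is multiplied by the cutoff factor, and there is one more term, from the derivative of $\|\hat\pi\|$. Almost everywhere $\partial\|\hat\pi\|/\partial\pi_P=\pm\langle v|P|v\rangle/N$ for a unit eigenvector $v$. Moreover
$N^{-2}\sum_{P\ne1}\langle v|P|v\rangle P=|v\rangle\langle v|/N-N^{-2}$ has norm at most $1/N$. The extra term therefore has norm at most $2\gamma/N$, and
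\begin{equation}\label{eq:mono}
i[\tilde D_j,H]\ge-4\gamma/N .
\end{equation}
This commutator commutes with the other $\tilde D_{j'}$.

\subsection{The evolved operator has large momentum}

Let $\Sigma=\sum_{j\in J}\tilde D_j$. For a random operator $\Phi$, write $\mathbb P_\Phi$ for the joint spectral measure of the $\tilde D_j$ in the vector $\Phi$. Put $\Psi=e^{iHs}\Psi_\tau$ and
\[
\Gamma=\prod_{j\in J}(1-\mu\tilde D_j),\qquad\mu=\gamma\tau/36 .
\]
By \eqref{eq:mono}, the derivative of $\langle\Psi,\Gamma\Psi\rangle$ in $s$ is at most $(8\nu/N)\langle\Psi,\Gamma\Psi\rangle$. So this expectation at most doubles for $s\le L^3$.

At $s=0$ it equals $\prod_{j\in J}(1-\mu\langle v_j,\tilde D_jv_j\rangle)$. Indeed, $e^{iW\tau}$ commutes with $\Gamma$, and the $v_j$ involve disjoint sites and independent variables. Deleting the terms that meet $I_j$ shows that $\nn{\tr_{I_j}e^{iH_{S_j}s'}}\ge1-Cms'$. Integrating \eqref{eq:comm} over $0\le s'\le\tau$ and using \eqref{eq:cutoff} then gives $\langle v_j,\tilde D_jv_j\rangle\ge\gamma\tau$.

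Since $\Gamma\ge\exp(-\mu\Sigma-9|J|\mu^2)$, Markov's inequality yields
\begin{equation}\label{eq:large}
\mathbb P_\Psi\big(\Sigma<|J|\gamma\tau/2\big)\le2e^{-|J|\gamma^2\tau^2/144}\le e^{-\ell^c}.
\end{equation}

\subsection{A traced operator has small momentum}

Put $\Phi=X^\dagger ZY^\dagger$, so that $\nn Z^2=\langle\Phi,\Psi\rangle$ and $\nn\Phi\le1$. For $j\in J$, the derivative $\partial_PZ$ acts trivially on $K$ and has norm at most $(s+\tau)/N$. Expanding the square,
\begin{equation}
\nn{\mathcal A_j\Phi}^2\le\frac1{N^2}\sum_{P,Q}\Big|\big\langle(\partial_QZ)^\dagger(\partial_PZ)\tr_K(Y^\dagger PQY)\big\rangle\Big|
\le L^7\avg_P\nn{\tr_K(Y^\dagger PY)}\le\frac{CL^7}N .
\end{equation}
The last step uses a bound from Appendix~\ref{app:gauss}: for a circuit $Y$ of duration at most $1$ and strings $P$ on $I_j$,
\begin{equation}\label{eq:escape}
\avg_P\nn{\tr_{I_j}(Y^\dagger PY)}^2\le C/N^2 .
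\end{equation}

Let $m_j$ be the conditional mean of $\tilde D_j$ under $\mathbb P_\Phi$, given the $\tilde D_{j'}$ with $j'\in J$, $j'<j$. Its sign is an operator that commutes with $\mathcal A_j$. Hence
\[
\int|m_j|\,d\mathbb P_\Phi\le2\nn{\mathcal A_j\Phi}+\nn{(D_j-\tilde D_j)\Phi}\le L^4N^{-1/2}.
\]
Apply Azuma's inequality to $\sum_j(\tilde D_j-m_j)$ and Markov's inequality to $\sum_jm_j$. This gives
\begin{equation}\label{eq:small}
\mathbb P_\Phi\big(\Sigma\ge|J|\gamma\tau/2\big)\le e^{-c|J|\gamma^2\tau^2}+L^5N^{-1/2}.
\end{equation}
Now split $\langle\Phi,\Psi\rangle$ with the spectral projection of $\Sigma$ at $|J|\gamma\tau/2$. It is at most the sum of the square roots of \eqref{eq:large} and \eqref{eq:small}, which is below $e^{-2B^2}$. This proves Lemma~\ref{lem:rev}.

\section{A single block}\label{sec:block}

Let $K_n(x)$ be the set of sites within distance $\ell_n$ of $x$. When $x$ is understood we write $K_n$ and $H_n=H_{K_n}$. Fix a reference site $x_0$. A random operator is \emph{$n$-local at $x$} if it acts on $K_n(x)$ and depends only on the terms of $H_{K_n(x)}$ and $H_{K_n(x_0)}$.

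In this section $0\le n<n_*$, and $r$ is $n$-local with $\|r\|\le L^{A_0}$ in every realization. The exponent $A_0$ depends only on $\varepsilon$ and is fixed in Sec.~\ref{sec:iter}. Put $A=2A_0+100$. Take $\kappa'$ from Lemma~\ref{lem:rev} with $\kappa=0.49$, and set $T=2\ell^{-\kappa'}$.

Write $K=K_{n+1}$, $k=|K|$, $\sigma=\sigma_K$, $t_0=k^{-0.49}$ and $M^2=(\ln k)/300$. Fix a smooth $0\le\chi\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. If $K$ is good, define $\hat\psi$ and $\psi$ by
\begin{equation}
\int\hat\psi(u)e^{iuy}du=\frac{\sigma}{\sqrt{2\pi}}\,\chi\Big(\frac y{M\sigma}\Big)e^{y^2/2\sigma^2},\qquad
\psi=\int_{|u|\le t_0/2}\hat\psi(u)e^{iuH_K}du .
\end{equation}
Otherwise set both to zero. Thus $\psi$ is an approximate inverse of the density of states of the block.

Each derivative of $\chi(z/M)e^{z^2/2}$ has $L^1$ norm $O(e^{3M^2})=O(k^{0.01})$. Hence $|\hat\psi|\le k^2$ and $\int|\hat\psi|\le k^{0.52}$, and the part of this integral with $|u|>t_0/2$ is at most $k^{-2}$.

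Let $H'$ be $H$ or $H_{K'}$ with $K'\supseteq K$. With $P$ running over Pauli strings on $K$, define
\begin{align}
b(s)&=\avg_P\big[P,e^{iH's}\psi Pr\,e^{-iH's}\big]
=\tr_K(e^{iH's}\psi)\,re^{-iH's}-e^{iH's}\psi\,\tr_K(re^{-iH's}),\label{eq:b}\\
\cS[H']&=\int_{-T}^Tb(s)\,ds .
\end{align}
These operators are traceless. The block $K$ contains an interval of length at least $\ell$ that avoids $K_n(x)\cup K_n(x_0)$. Bounding the scalar $\hat\psi(u)$ by $k^2$, Lemma~\ref{lem:rev} gives
\begin{equation}\label{eq:decay}
\nn{\tr_K(e^{iH's}\psi)}+L^{-A_0}\nn{\tr_K(re^{-iH's})}\prec L^{-A}\qquad(T/2\le|s|\le L^3).
\end{equation}

\subsection{The block reproduces observables with no thermal average}

\begin{lemma}\label{lem:block}
On the good event,
\begin{equation}\label{eq:step}
\|\cS[H']-r\|_2\le\ell^{-10\delta}\|r\|_2+k\sup_{|u|\le u_n}|\tr(re^{iuH_n})|+e^{-B^2}\|r\| .
\end{equation}
Moreover, $\sup_{|u|\le T/2}|\tr(\cS[H']e^{iuH'})|$ has root mean square at most $L^{-90}$.
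\end{lemma}

\begin{proof}
For the second statement fix $u$, and let
$\Omega(s)=\tr[\tr_K(e^{iH's}\psi)\tr_K(re^{-iH'(s-u)})]$.
Then $\tr(b(s)e^{iuH'})=\Omega(s)-\Omega(s+u)$. Only $T/2\le|s|\le2T$ survives the integration over $s$, and \eqref{eq:decay} applies there.

We prove \eqref{eq:step} in three parts.

\emph{Times $t_0\le|s|\le T$.} Choose $\nu=\lceil B\rceil$ intervals $S_i\subset K\setminus K_n$ of length $\lceil B/s^2\rceil$, at mutual distance at least $k/B^2$. Let $|u|\le t_0/2$. By Lemma~\ref{lem:basic}(b), $|\tr e^{i(s+u)H_{S_i}}|\le1/8$.

In $e^{iH's}e^{iH_Ku}$ delete the terms that meet two of the $S_i$. This costs at most $L^{-\varepsilon/2}$. Then expand in a Dyson series in the terms that would be deleted by cutting out the $S_i$. Group the series by the set $J$ of indices $i$ whose terms occur. The group $J$ has the form $\bigotimes_{i\notin J}e^{i(s+u)H_{S_i}}\otimes W_J$, with $\|W_J\|\le(e^{CB|s|}-1)^{|J|}\le8^{-|J|}$.

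So the partial trace over $\bigcup_iS_i$ has norm at most $4^{-\nu}+L^{-\varepsilon/2}\le k^{-3}$. The same holds for $e^{-iH's}$, and $r$ acts outside the $S_i$. These times contribute at most $k^{-2}\|r\|_2$ to $\cS[H']$.

\emph{Times $|s|\le t_0$.} Cut out $K$. At a total cost of $CBt_0^2k^{0.52}\|r\|_2$, this replaces $b(s)$ by
\begin{equation}\label{eq:decoupled}
\tr(e^{iH_Ks}\psi)\,re^{-iH_Ks}-\tr(re^{-iH_Ks})\,e^{iH_Ks}\psi .
\end{equation}
Let $S$ be the longer component of $K\setminus K_n$, so that $|S|\ge k/5$. Cutting out $K_n$ and $S$ gives
\[
|\tr(re^{-iH_Ks})|\le|\tr(re^{-iH_ns})|\,|\tr e^{-iH_Ss}|+CBt_0\|r\|_2 .
\]
For $|s|\ge u_n$, Lemma~\ref{lem:basic}(b) bounds $|\tr e^{-iH_Ss}|$ by $e^{-c\Lambda/B^6}+Ck^{-1/12}$. Since $t_0\|\psi\|\le k^{0.03}$, the second term of \eqref{eq:decoupled} contributes at most $k^{-0.04}\|r\|_2$ plus the middle term of \eqref{eq:step}.

In the first term, Lemma~\ref{lem:basic}(b) replaces $\tr e^{iH_K(s+u)}$ by $e^{-\sigma^2(s+u)^2/2}$, at a cost of $k^{-0.05}\|r\|_2$. We may then extend the $s$ and $u$ integrals to the whole line, at a cost of $k^{-1}\|r\|_2$. By the definition of $\hat\psi$ the result is $r\,\chi(H_K/M\sigma)$.

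\emph{Atypical block energies.} It remains to bound $r[1-\chi(H_K/M\sigma)]$. Cutting out $K_n$ replaces $H_K$ by $H_n+H''$, where $H''$ acts outside $K_n$. This changes $\chi(H_K/M\sigma)$ by at most $CB/\sigma$ in norm, as the Fourier representation of $\chi$ shows.

Write $\Pr$ for spectral probabilities under $\tr$. By Lemma~\ref{lem:basic}(a), $\Pr(|H_n|>M\sigma/4)\le2e^{-c\Lambda/B^2}\le e^{-4B^2}$. Testing against $1-\chi(8y/M\sigma)$ and using Lemma~\ref{lem:basic}(b),
\[
\Pr(|H_n+H''|>M\sigma/4)\le2e^{-M^2/128}+Ck^{-1/12}.
\]
Therefore $\Pr(|H''|>M\sigma/2)\le Ck^{-1/38400}$. The function $1-\chi$ vanishes unless $|H''|$ or $|H_n|$ exceeds $M\sigma/2$, and $H''$ is independent of $r$ under $\tr$. Hence
\[
\|r[1-\chi(H_K/M\sigma)]\|_2\le Ck^{-1/76800}\|r\|_2+e^{-2B^2}\|r\| .
\]
Since $k\ge\ell$ and $1/76800>10\delta$, this proves \eqref{eq:step}.
\end{proof}

\subsection{Distant blocks decorrelate}

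Put $E^x=E_\phi-\phi_xH$. We call a family of random operators $a_x$, indexed by some set of sites, \emph{regular} if for each $L^{-2}\le\lambda\le1$ it can be written as
\begin{equation}\label{eq:decomp}
a_x=(\lambda-\cL)F_x^++(\lambda+\cL)F_x^-+\rho_x ,
\end{equation}
where for all real vectors $f$ and $\phi$
\begin{gather}
\lambda^{1/2}\nn{\textstyle\sum_xf_xF_x^\pm}\prec L^{\varepsilon}|f|,\qquad
\nn{\textstyle\sum_xf_x\rho_x}\prec\lambda|f|,\label{eq:reg1}\\
\sum_x|f_x|\Big(\lambda|\langle E^x,F_x^\pm\rangle|+|\langle E^x,\rho_x\rangle|\Big)\prec\lambda|f||\nabla\phi| .\label{eq:reg2}
\end{gather}
The operators $R^+(\lambda\mp\cL)$ are unitary. So a regular family satisfies
\begin{equation}\label{eq:Rbound}
\nn{R^+\textstyle\sum_xf_xa_x}\prec L^\varepsilon\lambda^{-1/2}|f| .
\end{equation}
A sum of $L^{o(1)}$ uniformly regular families is regular. A family with $\nn{a_x}\le L^{-15}$ is regular with $F^\pm=0$, because $\nn{E^x}\le CL|\nabla\phi|$.

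Traceless operators with disjoint supports are orthogonal. Hence, if each $a_x$ is traceless, acts within distance $\ell_*$ of $x$ and has $\nn{a_x}\le1$, then
\begin{equation}\label{eq:local}
\nn{\textstyle\sum_xf_xa_x}\prec|f|,\qquad\sum_x|\langle E^x,a_x\rangle|^2\prec|\nabla\phi|^2 .
\end{equation}
For the second bound, only terms $V_I$ that meet the support of $a_x$ contribute. Their coefficients $\phi_{\min I}-\phi_x$ are sums of at most $\ell_*+|I|$ nearby entries of $\nabla\phi$.

\begin{lemma}\label{lem:source}
If $r_x$ is $n$-local at $x$, with $\|r_x\|\le L^{A_0}$ and $\nn{r_x}\prec\eta_n$, then the corresponding family $\cS_x[H]$ is regular.
\end{lemma}

\begin{proof}
We drop the index $x$ where possible. Now $\xi_P$, $\partial_P$ and $N=2^k$ refer to the term $G_K$. The operators $\zeta_P=\psi Pr/N$ do not depend on $G_K$. Define
\begin{equation}
F^\pm=\pm\frac i{g_k}\sum_{P\ne1}\partial_P^*R^\pm\zeta_P .
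\end{equation}
Since $\partial_PR^\pm=\pm(ig_k/N)R^\pm[P,R^\pm\,\cdot\,]$, we have the exact identity
\begin{equation}\label{eq:source}
(\lambda\mp\cL)F^\pm=\pm\frac i{g_k}\psi G_Kr+\int_0^\infty e^{-\lambda s}b(\pm s)\,ds ,
\end{equation}
with $H'=H$ in \eqref{eq:b}. Adding the two signs gives \eqref{eq:decomp} with
\[
\rho=\int_{-T}^T(1-e^{-\lambda|s|})\,b(s)\,ds-\int_{|s|>T}e^{-\lambda|s|}\,b(s)\,ds .
\]

Let $\tilde b$ be \eqref{eq:b} with $H'=H_{n_*+2}$. In these integrals and in \eqref{eq:source}, we may discard $|s|>T$ and replace $b$ by $\tilde b$, with error at most $L^{-19}$. This follows from \eqref{eq:decay}, the bound $\lambda\ge L^{-2}$, and Lemma~\ref{lem:basic}(c). The remaining part of $\rho$ is local and has norm $\prec\lambda$. So \eqref{eq:local} gives the bounds on $\rho$ in \eqref{eq:reg1} and \eqref{eq:reg2}.

We treat $F=F^+$; the other sign is identical. Let $\tilde a$ be the right side of \eqref{eq:source} after the replacement just made. By \eqref{eq:g} and \eqref{eq:source}, $\nn F\prec L^{2+\varepsilon}$. As $\cL$ is skew-adjoint,
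\begin{equation}\label{eq:gram}
\lambda\nn{\textstyle\sum_xf_xF_x}^2=\operatorname{Re}\sum_{x,y}f_xf_y\langle\tilde a_y,F_x\rangle+O(L^{-15})|f|^2,
\qquad
\langle\tilde a_y,F_x\rangle=\frac i{g_k}\sum_{P\neq1}\langle\partial_P\tilde a_y,R^+\zeta_P\rangle .
\end{equation}
If $|x-y|>2\ell_*$, then $\tilde a_y$ does not depend on $G_{K_{n+1}(x)}$, and the inner product \emph{vanishes}. We split $f$ into $O(\ell_*)$ residue classes of spacing larger than $2\ell_*$. It then suffices to show $|\langle\tilde a,F\rangle|\prec L^{2\varepsilon}$.

By Duhamel's formula, $g_kN\partial_P\tilde a$ is an integral of operators $X_1PX_2$. The weights are random scalars that do not depend on $P$, and they have a deterministic bound of total mass $\prec1$. The factors $X_1,X_2$ do not depend on $P$ either. They are products of Pauli strings and circuits of duration $O(T)$, and exactly one of them also contains a factor $r$. At fixed disorder,
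\[
\avg_P\tr\big[(X_1PX_2)^\dagger(\psi Pr)(s)\big]=\tr\big[\tr_K(X_1^\dagger e^{iHs}\psi)\,re^{-iHs}X_2^\dagger\big].
\]
The term $P=1$, which is absent from \eqref{eq:gram}, has the negligible weight $N^{-2}$.

For $s\le1$ the left side is $\prec\|r\|_2^2$ by Cauchy--Schwarz. For $1\le s\le L^3$, Lemma~\ref{lem:rev} with $\kappa'/2$ in place of $\kappa$ bounds the mean modulus of the right side by $L^{2A_0-A+o(1)}$. Later times are negligible. Thus $|\langle\tilde a,F\rangle|\prec g_k^{-2}\eta_n^2\prec L^{2\varepsilon}$.

Finally, $\partial_PE^x=(\phi_{\min K}-\phi_x)g_kP/N$. The same estimate with $X_1=X_2=1$ gives $|\langle E^x,F\rangle|\prec|\phi_{\min K}-\phi_x|$. This completes \eqref{eq:reg2}.
\end{proof}

\section{Iterating over scales}\label{sec:iter}

Consider operators $r_x^{(n)}$ for $0\le n\le n_*$, and put $r_x^{(-1)}=0$. We call them \emph{admissible} if $r_x^{(n)}$ is traceless and $n$-local at $x$, has norm at most $L^{100/\delta}$ in every realization, and on the good event satisfies
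\begin{equation}\label{eq:adm}
\|r_x^{(n)}-r_x^{(n-1)}\|_2\le\ell\eta_n,\qquad\sup_{|u|\le u_n}|\tr(r_x^{(n)}e^{iuH_n})|\le\ell\eta_n .
\end{equation}

\begin{proposition}\label{prop}
If the $r_x^{(n)}$ are admissible, then the family $r_x^{(n_*)}$ is regular.
\end{proposition}

\begin{proof}
Define the remainders recursively by
\begin{equation}\label{eq:rn}
r_n=r^{(n)}-\sum_{m<n}\cS_m[H_n],
\end{equation}
where $\cS_m$ is built from $r_m$ and the block $K_{m+1}$. Each $r_n$ is $n$-local. Using only $T\le1$, we have $\|\cS_m[H']\|\le C\ell_*\|r_m\|$. Hence $\|r_n\|\le L^{100/\delta}(C\ell_*)^{n_*+1}\le L^{A_0}$, with $A_0$ depending only on $\varepsilon$. This fixes $A_0$, and it makes the complement of the good event negligible in what follows.

By \eqref{eq:adm} and the second statement of Lemma~\ref{lem:block}, $\sup_{|u|\le u_n}|\tr(r_ne^{iuH_n})|$ has root mean square at most $2\ell\eta_n$. Put $z_n=\nn{r_n}$. For every Hamiltonian $H'$ allowed in Lemma~\ref{lem:block}, we obtain
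\begin{equation}\label{eq:err}
\nn{\cS_n[H']-r_n}\le\ell^{-10\delta}z_n+C\ell_*\ell\,\eta_n .
\end{equation}
Now write
\[
r_{n+1}=\big(r^{(n+1)}-r^{(n)}\big)+\big(r_n-\cS_n[H_{n+1}]\big)-\sum_{m<n}\big(\cS_m[H_{n+1}]-\cS_m[H_n]\big).
\]
For $m=n-1$ apply \eqref{eq:err} twice. For $m\le n-2$ the operator $\psi Pr_m$ acts on $K_{n-1}$, so Lemma~\ref{lem:basic}(c) applies with $d=\ell_n/(2B^3)$. With \eqref{eq:g} and $z_{-1}=0$, this gives
\[
z_{n+1}\le\ell^{-10\delta}(z_n+2z_{n-1})+C\ell_*\ell^2\eta_{n+1}+L^{-\varepsilon+o(1)}\eta_n\sum_{m\le n-2}z_m .
\]
Since $\eta_{n+1}=\ell^{-\delta}\eta_n$, induction shows that $z_n\le\ell_*^2\eta_n\prec\eta_n$.

In \eqref{eq:rn} with $n=n_*$ we may replace $H_{n_*}$ by $H$, by the same two estimates. Thus $r^{(n_*)}=\sum_{m<n_*}\cS_m[H]$ up to an error of norm at most $L^{-15}$. Each of the $O(p)$ summands is regular by Lemma~\ref{lem:source}.
\end{proof}

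The first application is to the current $j_x=i[H,\sum_{y>x}e_y]$, for which $\cL E_\phi=\sum_x(\nabla\phi)_xj_x$. Let $H_n^>$ consist of the terms of $H_n$ with $\min I>x$. Put $j_x^{(n)}=i[H_n,H_n^>]$ if $K_n$ is good, and $j_x^{(n)}=0$ otherwise. Then $\tr(j_x^{(n)}e^{iuH_n})=0$ exactly.

The current $j_x$ is a sum of commutators of overlapping terms, one of which contains both $x$ and $x+1$. Each commutator missing from $j_x^{(n)}$ involves a term of length at least $\ell_n/2$. So on the good event $\|j_x^{(n)}\|\le CB^2$ and $\|j_x-j_x^{(n)}\|\prec L^{-\varepsilon}\eta_n$. The $j_x^{(n)}$ are therefore admissible, and \emph{the family $j_x$ is regular}.

\section{Local thermometers}\label{sec:therm}

In a disordered chain $e_{x+1}-e_x$ has a nonzero thermal average, so Proposition~\ref{prop} does not apply to it. We now construct local observables whose thermal averages are nearly the same at every site. For complex $\beta$ put
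\[
\omega_K^\beta(a)=\frac{\tr(ae^{\beta H_K})}{\tr e^{\beta H_K}},\qquad\omega_n^\beta=\omega_{K_n}^\beta .
\]
We only use ranges of $\beta$ in which Lemma~\ref{lem:basic} keeps the denominator close to $1$.

\subsection{Thermal averages are local}

Let $K'\supseteq K_n$ be good with $|K'|\le3\ell_{n+1}$, let $|\beta|\le u_{n+1}$, and let $a$ act on $K_{n-1}$. We claim that
\begin{equation}\label{eq:LI}
|\omega_{K'}^\beta(a)-\omega_n^\beta(a)|\prec L^{-\varepsilon}\eta_n\|a\|_2 .
\end{equation}
Delete the terms longer than $d=\lfloor\ell_n/5B\rfloor$. By \eqref{eq:g} this costs no more than the right side.

Consider the $\nu=\lceil B\rceil$ intervals of radii $\ell_{n-1}+2id$, $1\le i\le\nu$, around the center of $K_n$. In both Hamiltonians, multiply the terms crossing the boundary of the $i$th interval by $v_i\in[0,1]$. No term crosses two of these boundaries. The function
\[
\Xi(v)=\tr(ae^{\beta H_{K'}})\tr e^{\beta H_n}-\tr(ae^{\beta H_n})\tr e^{\beta H_{K'}}
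\]
vanishes when any $v_i=0$, because the traces then factorize with the same inner part. Hence
\[
|\Xi(1,\dots,1)|\le\sup_v|\partial_{v_1}\cdots\partial_{v_\nu}\Xi|\le C(CB|\beta|)^\nu\|a\|_2 .
\]
This is negligible compared with $\|a\|_2$, which proves \eqref{eq:LI}.

\subsection{Matching a prescribed thermal average}

\begin{lemma}\label{lem:therm}
Let $w_n(\beta)$ be analytic for $|\beta|\le u_n$, with $w_n(0)=0$, and let it depend only on $H_{K_n(x_0)}$. Whenever $K_n(x_0)$ is good, assume on this disc that $|w_0|\le1$ if $n=0$, and that $|w_n-w_{n-1}|\le\eta_n/4$ if $n\ge1$.

Then for each site $y$ there are traceless operators $\theta_y^{(n)}$, $0\le n\le n_*$, that are $n$-local at $y$ and have norm at most $L^{50/\delta}$. With $\theta_y^{(-1)}=0$, they satisfy on the good event
\begin{equation}\label{eq:therm}
\|\theta_y^{(n)}-\theta_y^{(n-1)}\|_2\le\ell^{1/2}\eta_n,\qquad
|\omega_{K'}^\beta(\theta_y^{(n)})-w_n(\beta)|\le\eta_{n+1}/4 ,
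\end{equation}
for all $K'\supseteq K_n(y)$ with $|K'|\le3\ell_{n+1}$ and all $|\beta|\le u_{n+1}$.
\end{lemma}

\begin{proof}
We prove \eqref{eq:therm} by induction, assuming only that $K'$ and $K_n(x_0)$ are good. Set $\theta^{(n)}=0$ unless both $K_n=K_n(y)$ and $K_n(x_0)$ are good.

If they are, the function $\omega_n^\beta(\theta^{(n-1)})-w_n(\beta)=\sum_{k\ge1}c_k\beta^k$ is bounded by $\eta_n$ for $|\beta|\le u_n$. Hence $|c_k|\le\eta_nu_n^{-k}$. Put $\sigma=\sigma_{K_n}$ and $k_*=\lceil p/\delta\rceil$. With $\mathrm{He}_k$ the monic Hermite polynomials, define
\[
\Theta=\sum_{k\le k_*}c_k\sigma^{-k}\mathrm{He}_k(H_n/\sigma),\qquad
\theta^{(n)}=\theta^{(n-1)}-\Theta+\tr\Theta .
\]
Since $\sigma u_n\ge cB^{-3}$, Lemma~\ref{lem:basic}(a) gives $\|\Theta\|_2\le B^{Ck_*}\eta_n=\ell^{o(1)}\eta_n$. Also $\|\Theta\|\le(B^C\ell_*)^{k_*}\le L^{22/\delta}$. These are the norm bounds.

For an exactly Gaussian spectrum we would have $\omega_n^\beta(\mathrm{He}_k(H_n/\sigma))=(\sigma\beta)^k$. Lemma~\ref{lem:basic}(b) and Cauchy's estimates show that this holds with error $B^{Ck_*}\ell^{-1/12}$ for $|\beta|\le u_{n+1}$. On this smaller disc, the Taylor terms with $k>k_*$ sum to at most $2(2\Lambda^{-1/2})^{k_*}\eta_n\le\ell^{-1/3}\eta_n$. Hence
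\[
|\omega_n^\beta(\theta^{(n)})-w_n(\beta)|\le\ell^{-1/13}\eta_n .
\]

It remains to pass from $K_n$ to $K'$. For $\theta^{(n-1)}$ use \eqref{eq:LI}. For $\Theta$, cut out $K_n$, at a cost of $CB|\beta|\|\Theta\|_2\le\ell^{-1/3}\eta_n$. The total error is below $\eta_{n+1}/4$.
\end{proof}

By \eqref{eq:therm}, the differences $r_y^{(n)}=\theta_{y+1}^{(n-1)}-\theta_y^{(n-1)}$ are admissible. Put $\theta_y=\theta_y^{(n_*-1)}$. Then $\nn{\theta_y}\prec1$, and by Proposition~\ref{prop} \emph{the family $\theta_{y+1}-\theta_y$ is regular}.

\section{Energy transport in the extended chain}\label{sec:transport}

Put $\lambda=1/t$. For Hermitian $a$, the spectral theorem gives
\begin{equation}
\overline C_a(t)=\lambda^2\nn{R^\pm a}^2,\qquad
\cV_t(\phi)=\nn{R^\pm\cL E_\phi}^2=\nn{E_\phi-\lambda R^\pm E_\phi}^2 .
\end{equation}
In particular $\overline C_a$ decreases with $t$ and $\cV_t$ increases. The GUE terms are orthogonal to each other and to the $h_j$, so $c|\phi|^2\le\nn{E_\phi}^2\le C|\phi|^2$.

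We may assume $t\le L^2$. Indeed, for $t\ge L^2$ the quantity $\cD_t(\phi)$ is comparable to the squared distance from $\phi$ to the constants. Since $\cV_t$ is unchanged by adding a constant to $\phi$, monotonicity extends Theorem~\ref{thm:1} to these times. It also extends the upper bound in Theorem~\ref{thm:2}.

\subsection{Transport is at most diffusive}

Since $j_x$ is regular, \eqref{eq:Rbound} gives $\cV_t(\phi)\prec L^{2\varepsilon}t|\nabla\phi|^2$. Also $\cV_t(\phi)\le C|\phi|^2$. Now $\cV_t^{1/2}$ is a seminorm, and
\[
\cD_t(\phi)=\min_{\phi'}\big(|\phi-\phi'|^2+t|\nabla\phi'|^2\big).
\]
Therefore $\cV_t(\phi)\prec L^{2\varepsilon}\cD_t(\phi)$.

\subsection{Transport is at least diffusive}

We first note that
\begin{equation}\label{eq:short}
\cV_t(\phi)\ge c|\nabla\phi|^2 .
\end{equation}
The part of $\cL E_\phi$ that is bilinear in $G_{\{x,x+1\}}$ and $G_{\{x+1\}}$ is $(\nabla\phi)_xg_1g_2\,i[G_{\{x,x+1\}},G_{\{x+1\}}]$. It is orthogonal to everything else, so $\nn{\cL E_\phi}\ge c|\nabla\phi|$. Both $j_x$ and $\cL j_x$ are sums over $d\ge1$ of traceless operators that act within distance $d$ of $x$ and have norm $O(d^{-3})$. Hence $\nn{(\lambda+\cL)\cL E_\phi}\le C|\nabla\phi|$. The Cauchy--Schwarz inequality $\nn{\cL E_\phi}^4\le\cV_t\,\nn{(\lambda+\cL)\cL E_\phi}^2$ now gives \eqref{eq:short}.

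Apply Lemma~\ref{lem:therm} with $w_n(\beta)=\beta$. The derivative of $\omega_{n_*}^\beta(\theta_y)$ at $\beta=0$ is $\tr(\theta_yH_{n_*})$. By Cauchy's estimate it equals $1$ up to $\eta_{n_*}/u_{n_*}$. The other terms of $H$ that meet the support of $\theta_y$ have total norm $\prec\eta_{n_*}$. Thus
\begin{equation}\label{eq:calib}
\langle H,\theta_y\rangle=1+O(L^{-15}).
\end{equation}

Write $\cV=\cV_t(\phi)$ and $\cD=\cD_t(\phi)$, and choose $f=\nabla(\lambda+\Delta)^{-1}\phi$. Then
\begin{equation}\label{eq:f}
f\cdot\nabla\phi=\lambda|f|^2+|\nabla^Tf|^2=\cD .
\end{equation}
Put $Y^\pm=E_\phi-\lambda R^\pm E_\phi$ and $Y=(Y^++Y^-)/2=E_\phi-\lambda^2R^+R^-E_\phi$. All three have norm at most $\cV^{1/2}$, and $(\lambda\pm\cL)(E^x-Y)=\lambda(E^x-Y^\pm)$. Pairing $E^x-Y$ with the decomposition \eqref{eq:decomp} of $a_x=\theta_{x+1}-\theta_x$ gives
\begin{equation}
\langle E^x,a_x\rangle=\langle Y,a_x\rangle+\lambda\sum_\pm\langle E^x-Y^\pm,F_x^\pm\rangle+\langle E^x-Y,\rho_x\rangle .
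\end{equation}
Multiply by $f_x$ and sum over $x$.

On the right, $\sum_xf_xa_x=\sum_y(\nabla^Tf)_y\theta_y$ has norm $\prec\cD^{1/2}$ by \eqref{eq:local}. With \eqref{eq:reg1}, \eqref{eq:reg2} and \eqref{eq:f}, the right side is therefore $\prec L^\varepsilon\cD^{1/2}(\cV^{1/2}+|\nabla\phi|)$. The left side equals
\[
\sum_xf_x(\nabla\phi)_x\langle H,\theta_{x+1}\rangle+\sum_y(\nabla^Tf)_y\langle E^y,\theta_y\rangle .
\]
By \eqref{eq:calib} and \eqref{eq:local}, this is $\cD$ up to an error $\prec\cD^{1/2}|\nabla\phi|$. Using \eqref{eq:short} we conclude that $\cD\prec L^{2\varepsilon}\cV$. This proves Theorem~\ref{thm:1}.

\subsection{Autocorrelators}

Let $a$ be as in Theorem~\ref{thm:2}, with leftmost site $x_0$, and divide it by $B^2$. If $K_n(x_0)$ is good, let $a^{(n)}$ consist of the terms of $a$ that lie properly inside $K_{n-1}(x_0)$. Otherwise put $a^{(n)}=0$.

By \eqref{eq:g} and \eqref{eq:LI}, the functions $w_n(\beta)=\omega_{K_n(x_0)}^\beta(a^{(n)})$ satisfy the hypotheses of Lemma~\ref{lem:therm}. For the resulting $\theta$, the sequence $a^{(n)}-\theta_{x_0}^{(n-1)}$ is admissible at $x_0$. So the single operator $a-\theta_{x_0}$ is regular.

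Choose an interval $U\ni x_0$ with $|U|=\lceil t^{1/2}\rceil$. Then
\[
a=(a-\theta_{x_0})+\frac1{|U|}\sum_{y\in U}\theta_y+\sum_{y}f_y(\theta_{y+1}-\theta_y),
\]
where $f$ is supported in $U$ and $|f_y|\le1$. By \eqref{eq:local} and \eqref{eq:Rbound},
\[
\lambda\nn{R^+a}\prec|U|^{-1/2}+L^\varepsilon\lambda^{1/2}|U|^{1/2}\prec L^\varepsilon t^{-1/4}.
\]
This is the upper bound in Theorem~\ref{thm:2}.

For the lower bound, the matrix $\overline C(t)$ is positive semidefinite, and Theorem~\ref{thm:1} gives $\overline C(t)\ge c-L^{3\varepsilon}t\Delta$ for all $t\ge1$. At least $c'(1+L^{1-3\varepsilon/2}t^{-1/2})$ eigenvalues of $\Delta$ lie below $cL^{-3\varepsilon}/2t$. Taking the trace of $\overline C(t)$ completes the proof of Theorem~\ref{thm:2}.

\subsection{Long chains}

To prove Corollary~\ref{cor}, choose an interval $K$ of $\lfloor t^2\rfloor$ sites that contains all sites within distance $t^2/3$ of the cut, or of $a$. The terms with $I\subseteq K$ form a model of the type \eqref{eq:H}. For it the corollary follows from the two theorems, since $\cD_t$ of a step in the bulk is of order $t^{1/2}$.

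The quantities in question are $\nn{R^+j_x}^2$ and $\lambda^2\nn{R^+a}^2$. In $R^+$, times beyond $t^{1.1}$ are exponentially suppressed. For earlier times, first drop from $j_x$ or $a$ the terms longer than $d=t^{1/2}$. Then repeat the proof of Lemma~\ref{lem:basic}(c) with this $d$ and with $B=\ln|K|$. Terms not contained in $K$ enter only linearly, through Duhamel's formula, so moments of their norms suffice. Passing from the full chain to $K$ thus changes both quantities by less than any power of $1/t$, uniformly in $L$. This proves the corollary.

\section{Conclusion and Outlook}

We have shown that the tail in Eq.~\eqref{eq:H}, however small its amplitude, makes infinite-temperature energy transport in any nearest-neighbor qubit chain diffusive at the level of exponents. The statement concerns disorder-averaged and time-averaged correlators. It holds at all times, and it covers the $q=2$ Haar-Ising chain with such a tail added.

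Several questions remain open. The factors $L^{o(1)}$ prevent us from concluding that a finite, nonzero diffusion constant exists, and the threshold $L_0$ produced by the proof is far beyond numerical sizes. The proof needs GUE terms on intervals of unbounded length, with subexponential decay. It says nothing about exponentially decaying tails or about the strictly nearest-neighbor chain of Ref.~\cite{P1}. Some such hypothesis is unavoidable when the bonds are arbitrary, because at $g=0$ there are both ballistic and localized chains. Finally, we have used the trace throughout, so finite temperature will need new ideas.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

The norm $\|G_I\|$ is a $2^{-|I|/2}$-Lipschitz function of the Gaussians. Its mean is bounded uniformly in $I$, and is at most $3$ for large $|I|$ \cite{AGZ}. A $\varsigma$-Lipschitz function of standard Gaussians exceeds its mean by $y$ with probability at most $e^{-y^2/2\varsigma^2}$ \cite{Ledoux}. So $\|G_I\|>B$ has probability at most $e^{-cB^2}$.

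Next, $\sigma_S^2\ge\sum_{x\in S}\tr(\sigma^z_xH_S)^2$. Given all terms except the single-site ones, these traces are independent Gaussians of variance $g^2/4$. Hence $\sigma_S^2\ge c_0|S|$ fails with probability at most $e^{-c|S|}$. A union bound proves the first statement.

(a) Split the terms of length $j$ into $j$ families with disjoint supports. Within a family the terms are independent under $\tr$, centered and bounded. Hoeffding's inequality bounds the $\alpha$-norm of their sum by $C\sqrt{\alpha k}\max_{|I|=j}\|V_I\|$. Now sum over the families and use $\sum_jj\max_{|I|=j}\|V_I\|\le CB$.

(b) Cut $S$ into $O(k^{1/4})$ pieces of length at most $k^{3/4}$. The deleted terms have norm at most $CBk^{1/4}$. This changes the trace by at most $CBk^{-0.24}$, and $\beta^2\sigma_S^2$ by at most $CB^2k^{-0.23}$. The trace now factorizes. By (a) and Taylor's formula, each factor equals its Gaussian value up to $C(|\beta|Bk^{3/8})^3$. All partial products are bounded, so the total error is at most $CB^3k^{-0.095}$.

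(c) Delete from both Hamiltonians the terms longer than $d$ that meet $S$. By Duhamel's formula this costs $L^{o(1)}g_d\|a\|_\alpha$. The remaining terms of $H_S$ have length at most $d$ and obey $\sup_x\sum_{I\ni x}|I|\|V_I\|\le CB$. The Lieb--Robinson bound \cite{LR,Hastings} for their dynamics reads
\[
\|[a(t),a']\|\le2|S|\,\|a\|\,\|a'\|\,e^{CB|t|-\operatorname{dist}(a,a')/d},
\]
where the distance is between the supports. Apply it to the terms that cross the boundary of $S$, and use Duhamel's formula once more.

\section{Two Gaussian estimates}\label{app:gauss}

\emph{Proof of \eqref{eq:cutoff}.} The Fourier--Wiener transform commutes with $\sum_P\partial_P^*\partial_P$. Let $\varphi(\pi)$ be the norm of the transform of $\Phi$ at fixed momenta $\pi$. Then $\E\varphi^2\le1$ and $\E|\nabla\varphi|^2\le L^7$.

Put $\Upsilon=(N/4)(\|\hat\pi\|-3)_+^2$. The concentration bound of Appendix~\ref{app:basic} gives $\E e^\Upsilon\le C$. The entropy inequality and the Gaussian logarithmic Sobolev inequality \cite{Ledoux} give
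\[
\E(\Upsilon\varphi^2)\le2\E|\nabla\varphi|^2+\E\varphi^2\,\ln\E e^\Upsilon\le CL^7 .
\]
The left side of \eqref{eq:cutoff} is at most $4\E(\Upsilon\varphi^2)/N$.

\emph{Proof of \eqref{eq:escape}.} The quantity to be bounded is $\avg_{P,Q}\langle QY^\dagger PY\,QY^\dagger PY\rangle$, with $P,Q$ on $I_j$. Expand all four copies of $Y$ in a Dyson series in the terms that meet both $I_j$ and its complement, and expand those terms in Pauli strings. The operator in each summand is then a tensor product over $I_j$ and its complement.

The factor on the complement has trace of modulus at most $1$. The factor on $I_j$ has the form
\[
\avg_{P,Q}\tr(QU_1PU_2QU_3PU_4)=N^{-2}\tr(U_3U_2U_1U_4)
\]
with unitary $U_i$, so its modulus is at most $N^{-2}$.

Now average over the Gaussians of the expanded terms, at fixed values of the others. Their mixed moments are nonnegative. The sum of the moduli of the averaged coefficients is therefore at most
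\[
C\prod_I\E\exp\Big(4g_{|I|}2^{-|I|}\sum_P\xi_{I,P}\Big)\le C\exp\Big(16\sum_kkg_k^2\Big)\le C .
\]
Here $I$ runs over the crossing intervals, and the prefactor accounts for the two crossing bonds $h_j$.

\end{document}
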